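\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Muon}{\textsf{Muon}}

\title{\bf Muon with Nesterov Momentum: A One-Step Proof for\\
Heavy-Tailed Noise and Inexact Polar Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Muon{} trains a weight matrix by stepping along an approximate polar factor of its momentum. Choudhury, Cheng, Tak\'a\v{c}, Na and Kolar proved that, with Nesterov momentum, it reaches an $\varepsilon$-stationary point in $\cO(\varepsilon^{-(3\alpha-2)/(\alpha-1)})$ steps when the noise has a moment of order $\alpha\in(1,2]$ that may grow with the gradient. We give a short, elementary proof of their theorem. We measure the momentum error by the smoothed norm $\sqrt{\|\cdot\|^2+\tau^2}-\tau$ and let the radius $\tau$ follow the current noise level. Taylor's formula then gives a one-step inequality that telescopes. No recursion is unrolled and no martingale inequality is used. The resulting bound is also stronger: the threshold on the batch size $B$ becomes a threshold on $B/(1-\beta^2)$, where $\beta$ is the momentum parameter. For long horizons, one sample per step therefore suffices, and the guarantee for unknown $\alpha$ extends to gradient-dependent noise.
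\end{abstract}

\tableofcontents

\section{Introduction}

The hidden layers of a neural network are matrices, and \Muon{} \citep{jordan} uses this structure by orthogonalizing each update. For the problem $\min_{X\in\R^{m\times n}}f(X)$, its Nesterov form is
\begin{equation}\label{eq:muon}
\begin{aligned}
G_k&=\frac1B\sum_{i=1}^B G_k^i, &\qquad C_k&=\beta C_{k-1}+G_k,\\
M_k&=\beta C_k+G_k, & X_{k+1}&=X_k-\eta\,\cT(M_k).
\end{aligned}
\end{equation}
Here $G_k^1,\dots,G_k^B$ are stochastic gradients at $X_k$, the parameters satisfy $\eta>0$ and $\beta\in(0,1)$, and $\cT$ is an approximate, possibly randomized, polar map.

The main theorem of \citet[Theorem~3.5]{source} bounds the expected gradient norm along \eqref{eq:muon} when the $\alpha$-th moment of the noise is at most $\sigma_0^\alpha+\sigma_1^\alpha\|\nabla f(X_k)\|^\alpha$. The difficulty is a mismatch of powers. The noise is controlled by $\|\nabla f(X_k)\|^\alpha$, while a normalized step decreases $f$ only in proportion to $\|\nabla f(X_k)\|$.

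Their proof unrolls the momentum error into a weighted sum over the whole past. It bounds this sum with a Burkholder--Davis--Gundy (BDG) type inequality of \citet{liuzhou}, transferred to matrices by Gaussian projection. The von Bahr--Esseen inequality handles each mini-batch, a backward induction of conditional Jensen inequalities extracts first powers of the gradient norms, and a double summation collects them. Our aim is to replace all of these steps by one Taylor estimate. Table~\ref{tab:comparison} compares the available arguments.

\begin{table}[ht]
\centering\small
\caption{Analyses of normalized momentum methods under heavy-tailed noise. The last column omits factors depending on $\alpha$, the dimension and the polar error. The first four rows concern related settings, and the last two concern the same setting.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
\textbf{Paper}&\textbf{Control of the noise}&\textbf{Batch size for $\sigma_1>0$}\\
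\midrule
\citet{he}&$\alpha$-th power potential&only $\sigma_1=0$ is treated\\
\citet{liuzhou}&vector martingale inequality&$B\gtrsim\sigma_1^{\alpha/(\alpha-1)}$\\
\citet{yu}&matrix martingale inequality&$B\gtrsim\sigma_1^{\alpha/(\alpha-1)}$\\
\citet{zhanglin}&dual-norm martingale inequality&$B\gtrsim\sigma_1^{\alpha/(\alpha-1)}$\\
\citet{source}&BDG type and von Bahr--Esseen&$B\gtrsim\sigma_1^{\alpha/(\alpha-1)}$\\
\textbf{Theorem~\ref{thm:main}}&Taylor's formula&$B\gtrsim(1-\beta)\,\sigma_1^{\alpha/(\alpha-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Contributions.}
\begin{itemize}
\item \textit{A one-step proof.} A single estimate (Lemma~\ref{lem:batch}) handles the heavy tails, the mini-batch, the gradient-dependent noise and the Nesterov correction. The proof uses only calculus and basic properties of conditional expectation.
\item \textit{The full theorem, with explicit constants.} Theorem~\ref{thm:main} implies the theorem of \citet{source} on its entire parameter range (Corollary~\ref{cor:source}) and removes one of its six terms.
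\item \textit{Any batch size and unknown tail index.} For long horizons, both of their rates hold for every $B\ge1$ and every $\sigma_1\ge0$ (Corollary~\ref{cor:rates}).
\end{itemize}

\paragraph{Related Works.}
Reducing convergence to the first moment of the momentum error goes back to \citet{cutkosky}. Our descent step (Lemma~\ref{lem:descent}) is the inexact version of this reduction from \citet{source}, and we reprove it for completeness. The noise model is due to \citet{liuzhou}. \citet{yu} and \citet{zhanglin} extend the martingale approach to other geometries, and \citet{chayti} treat gradient-dependent noise with the von Bahr--Esseen inequality and a separate peeling lemma.

The closest argument in form is that of \citet{he}, who also avoid unrolling. For Polyak momentum and $\sigma_1=0$, they use a potential built from the $\alpha$-th power of the momentum error. When $\sigma_1>0$, that potential runs into the mismatch of powers described above. Our smoothed norm is the classical pseudo-Huber function \citep{huber,charbonnier}. Expanding a smooth function one centered increment at a time is a standard route to inequalities of the type of \citet{vbe}; see \citet{pinelis}, where Huber-type functions also appear. What we add is the use of this function as a potential whose radius is random and moves with the gradient norm.

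\section{Inexact Polar Decomposition}

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and put $d_0=\min\{m,n\}$. The polar factor of $M$ has operator norm at most one, and its inner product with $M$ is $\|M\|_*$. We use the relaxation of these two properties introduced by \citet{source}.

Let $\cF_k$ be the history before the $k$-th mini-batch, so that $X_k$ and $C_{k-1}$ are $\cF_k$-measurable, and let $\cG_k=\sigma(\cF_k,G_k^1,\dots,G_k^B)$. The direction $T_k:=\cT(M_k)$ is a measurable function, which may depend on $k$, of $M_k$ and a seed independent of $\cG_k$.

\begin{assumption}\label{as:polar}
There are constants $\bar\gamma\in[0,1)$ and $\bar\nu\ge0$ such that, for all $k$,
\[
\E[\langle M_k,T_k\rangle\mid M_k]\ge(1-\bar\gamma)\|M_k\|_*,
\qquad
\E[\|T_k\|_{\rm op}^2\mid M_k]\le(1+\bar\nu)^2 .
\]
\end{assumption}

This covers iteration-dependent errors $\gamma_k\le\bar\gamma$ and $\nu_k\le\bar\nu$. By independence of the seed, we may condition on $\cG_k$ instead of $M_k$. Since $\|\cdot\|\le\|\cdot\|_*$ and $\|\cdot\|\le\sqrt{d_0}\|\cdot\|_{\rm op}$, we obtain, with $D:=\sqrt{d_0}(1+\bar\nu)$,
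\begin{equation}\label{eq:polar}
\E[\langle M_k,T_k\rangle\mid\cG_k]\ge(1-\bar\gamma)\|M_k\|,
\qquad
\E[\|T_k\|^2\mid\cG_k]\le D^2 .
\end{equation}
Nothing else about $\cT$ will be used.

\section{Main Theoretical Results}\label{sec:main}

The starting point $X_0$ is deterministic, and the initial buffer $C_{-1}$ is any $\cF_0$-measurable matrix. We abbreviate $g_k=\nabla f(X_k)$. The remaining hypotheses are also those of \citet{source}.

\begin{assumption}\label{as:smooth}
The function $f$ is bounded below by $f_\star\in\R$, and $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y$.
\end{assumption}

\begin{assumption}[\textit{Generalized heavy-tailed noise}]\label{as:noise}
There are $\alpha\in(1,2]$ and $\sigma_0,\sigma_1\ge0$ such that, given $\cF_k$, the samples $G_k^1,\dots,G_k^B$ are independent with mean $g_k$, and
\[
\E[\|G_k^i-g_k\|^\alpha\mid\cF_k]\le\sigma_0^\alpha+\sigma_1^\alpha\|g_k\|^\alpha .
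\]
\end{assumption}

\subsection{Warm-up: The Buffer Error and Its Potential}

Define the batch noise, the momentum error and the buffer error by
\[
\xi_k=G_k-g_k,\qquad S_k=(1-\beta)M_k-g_k,\qquad P_k=(1-\beta)C_{k-1}-g_k .
\]
Descent depends on $S_k$, but we track $P_k$, which is known before the batch is drawn. The relations $M_k=\beta^2C_{k-1}+(1+\beta)G_k$ and $C_k=\beta C_{k-1}+G_k$, multiplied by $1-\beta$, give
\begin{align}
S_k&=\beta^2P_k+(1-\beta^2)\xi_k,\label{eq:S}\\
P_{k+1}&=\beta P_k+(1-\beta)\xi_k+(g_k-g_{k+1}).\label{eq:P}
\end{align}
Both lines contain a convex combination of $P_k$ and $\xi_k$, so one estimate will serve for both.

We want to measure $P_k$ by a function that is smooth, so that centered noise cancels to first order, and that grows linearly, so that only first powers of $\|g_k\|$ appear. We take
\begin{equation}\label{eq:def}
h_\tau(Y)=\sqrt{\|Y\|^2+\tau^2}-\tau,\qquad
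\tau_k=\lambda(\sigma_0+\sigma_1\|g_k\|),\qquad
\lambda=\Big(\frac{1-\beta^2}{B}\Big)^{\frac{\alpha-1}{\alpha}} .
\end{equation}
The radius $\tau_k$ is the scale of the error in an average of $B/(1-\beta^2)$ samples drawn at $X_k$. It appears only in the analysis.

\begin{lemma}[\textit{One-step estimate}]\label{lem:batch}
Under Assumption~\ref{as:noise}, for $b\in\{\beta,\beta^2\}$,
\[
\E\big[h_{\tau_k}\big(bP_k+(1-b)\xi_k\big)\,\big|\,\cF_k\big]\le b\,h_{\tau_k}(P_k)+2(1-b)\tau_k .
\]
\end{lemma}

The right side is linear in $\|g_k\|$, which removes the mismatch of powers. Moving the radius from $\tau_k$ to $\tau_{k+1}$ costs at most $\lambda\sigma_1\|g_k-g_{k+1}\|$, and a drift of this kind is already present in \eqref{eq:P}.

\subsection{Analysis for Inexact Polar Decomposition}

Adding a multiple of $h_{\tau_k}(P_k)$ to the objective gives a potential that telescopes. This yields the following bound. All proofs are in Appendices~\ref{app:prep} and~\ref{app:proofs}.

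\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:polar}, \ref{as:smooth} and~\ref{as:noise} hold. Let $\eta>0$, $\beta\in(0,1)$ and $B\ge1$, and suppose that
\[
\kappa:=1-\bar\gamma-3(1+D)\lambda\sigma_1>0 .
\]
Then, for every $K\ge1$, the iterates \eqref{eq:muon} satisfy
\begin{equation}\label{eq:main}
\frac{\kappa}{K}\sum_{k=0}^{K-1}\E\|g_k\|
\le\frac{f(X_0)-f_\star}{\eta K}+\frac{LD^2\eta}{2}
+(1+D)\left(3\lambda\sigma_0+\frac{2\beta^2LD\eta}{1-\beta}+\frac{\E\|S_0\|}{(1-\beta)K}\right).
\end{equation}
\end{theorem}

The statement of \citet{source} involves the constant $\cC_\alpha\le2$ of their mini-batch bound $\E[\|\xi_k\|^\alpha\mid\cF_k]\le\cC_\alpha B^{1-\alpha}(\sigma_0^\alpha+\sigma_1^\alpha\|g_k\|^\alpha)$. We do not use that bound. Its case $B=1$ forces $\cC_\alpha\ge1$, and we recover their theorem for every such value.

\begin{corollary}[\textit{Theorem 3.5 of Choudhury et al.}]\label{cor:source}
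Let Assumptions~\ref{as:polar}, \ref{as:smooth} and~\ref{as:noise} hold, let $\cC_\alpha\ge1$, and write $p=(\alpha-1)/\alpha$. Suppose that
\[
B>\left(\frac{2\sqrt\pi(1+D)\cC_\alpha^{1/\alpha}\sigma_1}{1-\bar\gamma}\right)^{1/p},
\quad\text{that is,}\quad
\rho:=1-\bar\gamma-\frac{2\sqrt\pi(1+D)\cC_\alpha^{1/\alpha}\sigma_1}{B^p}>0 .
\]
Then, for all $\eta>0$, $\beta\in(0,1)$ and $K\ge1$,
\begin{multline*}
\min_{0\le k<K}\E\|g_k\|\le\cO\bigg(
\frac{f(X_0)-f_\star}{\rho\eta K}
+\frac{L\eta(1+\bar\nu)^2}{\rho}
+\frac{(1+\bar\nu)\sigma_0(1-\beta)^p}{\rho B^p}\\
+\frac{\beta^2L(1+\bar\nu)^2\eta}{\rho(1-\beta)}
+\frac{(1+\bar\nu)\E\|S_0\|}{\rho(1-\beta)K}\bigg),
\end{multline*}
where the hidden constant depends only on $d_0$.
\end{corollary}

The original bound has the additional nonnegative term $(1+\bar\nu)\sigma_1\|g_0\|/(\rho B^pK)$, which is not needed here. Exact polar decomposition is the case $\bar\gamma=\bar\nu=0$.

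\paragraph{Guarantees without Large Batches or Knowledge of $\alpha$.}
The usual schedules send $\beta$ to $1$ as the horizon grows. Then $\lambda\to0$, so the condition $\kappa>0$ eventually holds for any batch size.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:polar}, \ref{as:smooth} and~\ref{as:noise} hold with constants independent of $K$, and fix any $B\ge1$. Suppose that $\E\|S_0\|$ is bounded uniformly in $K$, as is the case when $C_{-1}=0$. Then, as $K\to\infty$ with all problem parameters fixed:
\begin{enumerate}
\item[(i)] $\eta=K^{-\frac{2\alpha-1}{3\alpha-2}}$ and $\beta=1-K^{-\frac{\alpha}{3\alpha-2}}$ give $\min_{k<K}\E\|g_k\|=\cO\big(K^{-\frac{\alpha-1}{3\alpha-2}}\big)$;
\item[(ii)] $\eta=K^{-3/4}$ and $\beta=1-K^{-1/2}$ give $\min_{k<K}\E\|g_k\|=\cO\big(K^{-\frac{\alpha-1}{2\alpha}}\big)$.
\end{enumerate}
\end{corollary}

Part (i) is the iteration and sample complexity $\cO(\varepsilon^{-(3\alpha-2)/(\alpha-1)})$. \citet{source} prove (i) for $B$ above their threshold and (ii) for $\sigma_1=0$.

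\section{Conclusion}

The convergence of \Muon{} with Nesterov momentum, inexact polar steps and generalized heavy-tailed noise follows from one telescoping inequality. The key choice is to smooth the norm of the buffer error at the current noise scale. The same choice shows that momentum averages out the gradient-dependent noise, so it can take over the role of a large batch.

\appendix
\part*{Appendix}

\section{Preparation Lemmas}\label{app:prep}

\paragraph{Integrability.}
We assume $\E\|S_0\|<\infty$, since otherwise \eqref{eq:main} is trivial. By \eqref{eq:polar}, each $X_k$ is square integrable. Smoothness then makes $g_k$ square integrable and $f(X_k)$ integrable, and Assumption~\ref{as:noise} makes $\xi_k$ integrable. By \eqref{eq:S} and \eqref{eq:P}, so are all $P_k$ and $S_k$.

\begin{lemma}[\textit{Smoothed norm}]\label{lem:h}
For $Y,W\in\R^{m\times n}$ and $\tau,\tau'\ge0$:
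\begin{enumerate}
\item[(a)] $0\le h_\tau(Y)\le\|Y\|\le h_\tau(Y)+\tau$;
\item[(b)] $h_{\tau'}(Y+W)\le h_\tau(Y)+\|W\|+|\tau'-\tau|$;
\item[(c)] $h_\tau(bY)\le b\,h_\tau(Y)$ for $b\in[0,1]$;
\item[(d)] $h_\tau(Y+W)\le h_\tau(Y)+\langle\nabla h_\tau(Y),W\rangle+2\tau^{1-\alpha}\|W\|^\alpha$ for $\tau>0$ and $\alpha\in(1,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity we may assume $\tau,\tau'>0$. View $Y$ as a vector and put $r=\sqrt{\|Y\|^2+\tau^2}$. Part (a) says that $\max\{\|Y\|,\tau\}\le r\le\|Y\|+\tau$. The derivatives are
\[
\nabla h_\tau(Y)=\frac Yr,\qquad
\partial_\tau h_\tau(Y)=\frac\tau r-1,\qquad
\nabla^2h_\tau(Y)=\frac1r\Big(I-\frac{YY^\top}{r^2}\Big).
\]
The first two have norm at most $1$, which gives (b). The Hessian lies between $0$ and $I/\tau$. Hence $h_\tau$ is convex, and $h_\tau(0)=0$ gives (c). The first-order Taylor remainder is at most $2\|W\|$ by the gradient bound, and at most $\|W\|^2/(2\tau)$ by the Hessian bound. With $s=\|W\|/\tau$, it is therefore at most $2\tau\min\{s,s^2\}\le2\tau s^\alpha$, which is (d).
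\end{proof}

\begin{lemma}[\textit{Descent}]\label{lem:descent}
Under Assumptions~\ref{as:polar} and~\ref{as:smooth},
\[
(1-\bar\gamma)\E\|g_k\|\le\frac{\E f(X_k)-\E f(X_{k+1})}{\eta}+\frac{LD^2\eta}{2}+(1+D)\E\|S_k\| .
\]
\end{lemma}

\begin{proof}
We have $g_k=(1-\beta)M_k-S_k$, where $M_k$ and $S_k$ are $\cG_k$-measurable. By \eqref{eq:polar} and Cauchy--Schwarz,
\[
\E[\langle g_k,T_k\rangle\mid\cG_k]\ge(1-\bar\gamma)\|g_k+S_k\|-D\|S_k\|\ge(1-\bar\gamma)\|g_k\|-(1+D)\|S_k\| .
\]
Now take expectations in the smoothness inequality $f(X_{k+1})\le f(X_k)-\eta\langle g_k,T_k\rangle+\frac{L\eta^2}{2}\|T_k\|^2$ and use $\E\|T_k\|^2\le D^2$.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:batch}}

\begin{proof}
Condition on $\cF_k$, which fixes $P_k$ and $\tau_k$. The increments $W_i=\frac{1-b}{B}(G_k^i-g_k)$ are then independent and centered, and their sum is $(1-b)\xi_k$. Since $\sigma_0^\alpha+\sigma_1^\alpha\|g_k\|^\alpha\le(\tau_k/\lambda)^\alpha$ and $1-b\le1-\beta^2$,
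\[
\sum_{i=1}^B\E[\|W_i\|^\alpha\mid\cF_k]
\le\frac{(1-b)^\alpha}{B^{\alpha-1}\lambda^\alpha}\,\tau_k^\alpha
=\frac{(1-b)^\alpha}{(1-\beta^2)^{\alpha-1}}\,\tau_k^\alpha
\le(1-b)\tau_k^\alpha .
\]
If $\tau_k=0$, the increments vanish and the claim is Lemma~\ref{lem:h}(c). Otherwise, add $W_1,\dots,W_B$ to $bP_k$ one at a time, applying Lemma~\ref{lem:h}(d) each time. Each linear term has conditional mean zero, because $\nabla h_{\tau_k}(bP_k+\sum_{j<i}W_j)$ is bounded and conditionally independent of $W_i$. Thus
\[
\E\big[h_{\tau_k}\big(bP_k+(1-b)\xi_k\big)\,\big|\,\cF_k\big]
\le h_{\tau_k}(bP_k)+2\tau_k^{1-\alpha}(1-b)\tau_k^\alpha ,
\]
and Lemma~\ref{lem:h}(c) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $u_k=\E h_{\tau_k}(P_k)\ge0$ and $t_k=\E\tau_k=\lambda\sigma_0+\lambda\sigma_1\E\|g_k\|$. By \eqref{eq:S}, Lemma~\ref{lem:h}(a), and Lemma~\ref{lem:batch} with $b=\beta^2$,
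\begin{equation}\label{eq:one}
\E\|S_k\|\le\beta^2u_k+2(1-\beta^2)t_k+t_k=3t_k+\beta^2(u_k-2t_k).
\end{equation}
Since $\kappa>0$, we have $\lambda\sigma_1\le1$, so $|\tau_{k+1}-\tau_k|\le\|g_{k+1}-g_k\|\le L\eta\|T_k\|$. Also $\E\|T_k\|\le D$. By \eqref{eq:P}, Lemma~\ref{lem:h}(b), and Lemma~\ref{lem:batch} with $b=\beta$,
\begin{equation}\label{eq:two}
u_{k+1}\le\beta u_k+2(1-\beta)t_k+2LD\eta=u_k-(1-\beta)(u_k-2t_k)+2LD\eta .
\end{equation}
Eliminating $u_k-2t_k$ between \eqref{eq:one} and \eqref{eq:two} gives
\[
\E\|S_k\|\le3t_k+\frac{\beta^2}{1-\beta}\big(u_k-u_{k+1}+2LD\eta\big).
\]
Insert this into Lemma~\ref{lem:descent} and move $3(1+D)\lambda\sigma_1\E\|g_k\|$ to the left. In terms of the potential
\[
V_k=\frac{\E f(X_k)-f_\star}{\eta}+\frac{(1+D)\beta^2}{1-\beta}\,u_k\ \ge0,
\]
the result is
\[
\kappa\,\E\|g_k\|\le V_k-V_{k+1}+\frac{LD^2\eta}{2}+(1+D)\Big(3\lambda\sigma_0+\frac{2\beta^2LD\eta}{1-\beta}\Big).
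\]
Average over $k=0,\dots,K-1$ and drop $-V_K$. Finally, \eqref{eq:S} gives $\beta^2P_0=\E[S_0\mid\cF_0]$, so $\beta^2u_0\le\E\|\beta^2P_0\|\le\E\|S_0\|$. This bounds $V_0$ and proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}

\begin{proof}
Since $\lambda\le B^{-p}$ and $3<2\sqrt\pi\le2\sqrt\pi\,\cC_\alpha^{1/\alpha}$, we have $\kappa\ge\rho>0$. So Theorem~\ref{thm:main} applies, and the left side of \eqref{eq:main} is at least $\rho\min_{k<K}\E\|g_k\|$. On the right side, use $\lambda\le\sqrt2\,(1-\beta)^pB^{-p}$ and $1+D\le2D=2\sqrt{d_0}(1+\bar\nu)$. The five terms of \eqref{eq:main} become the five stated terms, in the same order.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
Under both schedules $\lambda\to0$, so $\kappa\ge(1-\bar\gamma)/2$ for all large $K$. Then \eqref{eq:main} gives
\[
\min_{k<K}\E\|g_k\|=\cO\Big(\frac1{\eta K}+\frac{\eta}{1-\beta}+(1-\beta)^{\frac{\alpha-1}{\alpha}}+\frac1{(1-\beta)K}\Big).
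\]
In (i), the first three terms equal $K^{-(\alpha-1)/(3\alpha-2)}$ and the last is the square of this. In (ii), the terms are $K^{-1/4}$, $K^{-1/4}$, $K^{-(\alpha-1)/(2\alpha)}$ and $K^{-1/2}$, and $(\alpha-1)/(2\alpha)\le1/4$. If $C_{-1}=0$, then $P_0=-g_0$, and \eqref{eq:S} gives $\E\|S_0\|\le\|g_0\|+\sigma_0+\sigma_1\|g_0\|$ for every $\beta$.
\end{proof}

\section{Limitations}

We treat the convergence theorem of \citet{source}, in which Assumption~\ref{as:polar} is a hypothesis. Their verification of that assumption for Newton--Schulz and sketched solvers is a separate result that we do not revisit. Lemma~\ref{lem:h} relies on the Euclidean structure of the Frobenius norm, so the argument as written does not give the sharp nuclear-norm bounds of \citet{zhanglin}. For small $B$, the horizon at which Corollary~\ref{cor:rates} takes effect depends on $\alpha$, $\sigma_1$, $d_0$ and the polar errors.

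\end{document}
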